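# Causal Recursive Waterfilling: Exact Worst-Case Limits for Energy Harvesting Links With Arbitrary Fading

Claude

*Autonomous unpublished manuscript*

***Abstract*—Recursive waterfilling gives the optimal throughput of an energy harvesting link for every deadline, and hence the minimum completion time, but it revises powers that have already been used. We determine how closely a causal transmitter can follow this family of optima when the fading gains, epoch lengths, and harvested amounts are arbitrary. For at most $m$ energy arrivals and any battery capacity, we characterize all nondecreasing right-continuous functions $g$ for which the offline throughput can be kept at most $g$ of the causal throughput in every epoch. One algorithm, causal recursive waterfilling (CRWF), attains all of them. In particular, $B$ nats can always be completed by the offline completion time of $RB$ nats if and only if $R\ge R_m$, where $R_0=1$ and $R_m=R_{m-1}/(1-e^{-R_{m-1}})$. For $K$ equal slots with unrestricted arrivals, the optimal strict competitive ratio for throughput is known to be $K$. We prove that it is $(2+o(1))\ln K$ once any fixed additive constant is allowed. For equal slots, a fixed message size, and stationary inputs, a deadline $D$ met offline with probability tending to one becomes a causal deadline $(1+o(1))D\ln D$. In the worst case this cannot be improved, even with known statistics.**

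***Index Terms*—Causality, competitive analysis, energy harvesting, fading channels, recursion, transmission completion time, waterfilling.**

## I. Introduction

An energy harvesting transmitter must decide in each epoch how much energy to spend on the present channel and how much to keep for a better one. This decision is well understood when the future is known. In [1], the completion time is minimized over a static channel. In [2] and [3], the throughput over a fading channel is maximized by waterfilling. He, Zhao, Zhou, and Niu [4] introduced recursive geometric waterfilling (RGWF). For an unlimited battery, it computes the optimal throughput $V_k$ of the first $k$ epochs for every $k$. The first $k$ with $V_k\ge B$ is then the minimum completion time of a message of size $B$.

RGWF reads its input in temporal order, but a new epoch may withdraw energy from earlier ones. A transmitter cannot do this. It is therefore natural to ask how closely irrevocable decisions can follow the whole sequence $V_1,V_2,\ldots$, and what remains of the minimum completion time.

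Earlier work answers parts of this question. In [5], a causal policy finishes within twice the offline time, but the channel is static. In [6], fading and arrivals are both arbitrary, and the optimal strict competitive ratio for throughput is shown to equal the number of slots. The worst-case additive rate gap is studied in [7]. With a single initial budget, ratios that depend on the range of the gains or prices are known for power allocation [8], one-way trading [9], knapsack problems [10], and concave revenues [11]. Replenished budgets in other allocation models are treated in [12] and [13].

The closest results also concern a single budget. In [14], an algorithm decides whether a prescribed performance profile is attainable in one-way trading. An integral test of the same kind appears in [15]. In [16], the optimal ratio for a unit-profit knapsack is shown to be $e/(e-1)$ when the average item size in the optimum is known. Our results for one energy arrival are close relatives of these.

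In this paper, we solve the problem for any number of arrivals and any battery capacity. The main result, Proposition 2, is a necessary and sufficient condition for a guarantee to be achievable with at most $m$ arrivals. Each arrival acts on the guarantee through one explicit operator, regardless of its size and time. This gives the exact worst-case answer to the completion time problem (Proposition 3). For slots of equal length and arbitrary gains, we then obtain four laws with optimal leading constants.

1. Over $K$ slots, the throughput ratio with a fixed additive constant is $(2+o(1))\ln K$.
2. For stationary inputs and a fixed message size, a high-probability deadline $D$ grows by the factor $(1+o(1))\ln D$ in the worst case.
3. With an unlimited battery, a fixed message size, and per-slot harvests between two positive constants, the loss in message size over $K$ slots is a factor $(1+o(1))\ln\ln K$.
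4. Always meeting the offline completion time takes $(1+o(1))\ln(mB)$ times the energy and storage, as $B\to\infty$ with $\ln m\le B$.

The use of a threshold curve, the tangent bound for concave rates, and the rising-gain adversary come from [9], [10], and [17]. What is new is the recursion across arrivals, together with a rule for combining the curves of different arrivals that loses nothing in the worst case.

Section II states the problem, and Section III introduces the operator. Section IV presents CRWF and proves its optimality. Sections V and VI treat the completion time and the slotted link. Examples and conclusions follow in Sections VII and VIII.

## II. System Model and Problem Statement

Epoch $i$ has a weight $w_i>0$ proportional to its length, a normalized gain $a_i\ge0$, and a harvested energy $E_i\ge0$. We call $E_i>0$ an *arrival*. Spending the energy $s$ in epoch $i$ delivers

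$$r_i(s)=w_i\ln(1+a_is)$$

nats. The link is *slotted* if $w_i=1$ for all $i$. The battery has capacity $E_{\max}\in(0,\infty]$ and is initially empty. A schedule is feasible if

$$0\le s_i\le b_i,\qquad b_i=\min\{E_{\max},\,b_{i-1}-s_{i-1}+E_i\},\tag{1}$$

where $b_0=s_0=0$. Let $V_k$ be the maximum of $\sum_{i\le k}r_i(s_i)$ over feasible schedules. For $E_{\max}=\infty$, this is the value computed by RGWF.

A *causal policy* chooses $s_i$ after seeing epochs $1,\ldots,i$ only. Its throughput after $k$ epochs is denoted by $A_k$. We give it an *energy factor* $c>0$, meaning that it obeys (1) with $cE_i$ and $cE_{\max}$. Equal resources correspond to $c=1$. The offline and causal completion times are

$$N^*(B)=\min\{k:V_k\ge B\},\qquad N(B)=\min\{k:A_k\ge B\},$$

with $\min\emptyset=\infty$.

A *guarantee* is a nondecreasing right-continuous function $g:[0,\infty)\to[0,\infty]$. It is *achievable with $m$ arrivals* if some causal policy satisfies

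$$V_k\le g(A_k)\quad\text{for all }k\tag{2}$$

on every input with at most $m$ arrivals. The problem is to find all achievable guarantees.

We use two properties of (1). First, a schedule that is feasible from an empty battery remains feasible after any past. Second, the residual energy $b_k-s_k$ is concave in the schedule. The silent schedule retains

$$S_k=\min\Big\{E_{\max},\sum_{i\le k}E_i\Big\}.$$

Mixing it with an optimal schedule gives the following fact.

**(F)** For $0<\eta\le1$, the offline transmitter can deliver $(1-\eta)V_k$ and retain $\eta S_k$. A causal transmitter retains at most $cS_k$.

*Remark 1:* Randomization does not enlarge the set of achievable guarantees, even if (2) is weakened to $V_k\le g(\mathbb E A_k)$ for each fixed input. By concavity, spending $\mathbb E s_i$ is a feasible deterministic causal policy, and its throughput is at least $\mathbb E A_k$.

## III. A Recursion on Guarantees

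A *profile* is a right-continuous function $h:[0,\infty)\to[-\infty,\infty]$ such that

$$h(x+f)\ge h(x)+f\quad\text{for all }x,f\ge0.\tag{3}$$

With a guarantee $g$, we associate

$$\hat g(x)=\inf_{f\ge0}\,[g(x+f)-f].$$

For a profile $h$, a real number $v$ is *admissible at $x$* if

$$v\le h(x)\quad\text{and}\quad\int_x^\infty\frac{dt}{h(t)-v}\le c,\tag{4}$$

where $1/\infty=0$. Define

$$(\mathcal Th)(x)=\sup\{v:\ v\text{ is admissible at }x\},$$

with $\sup\emptyset=-\infty$. As we shall see, $\mathcal Th$ is what must be guaranteed before an arrival if $h$ is to be guaranteed after it.

*Lemma 1:* The function $\hat g$ is a profile, and $\hat g\le g$. If $h$ is a profile, then so is $\mathcal Th$, and $\mathcal Th\le h$. A real $v$ is admissible at $x$ if and only if $v\le(\mathcal Th)(x)$.

*Proof of Lemma 1:* The function $\hat g(x)-x=\inf_{y\ge x}[g(y)-y]$ is nondecreasing. It is right-continuous because, by the right-continuity of $g$, the infimum over $y>x$ has the same value. The inequalities $\hat g\le g$ and $\mathcal Th\le h$ hold by definition.

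The integral in (4) is nondecreasing in $v$. Hence, the admissible set is closed downward, and by monotone convergence it contains its supremum when that is finite. This proves the last assertion.

If $v$ is admissible at $x$, then (3) and a change of variable show that $v+f$ is admissible at $x+f$. Thus, $\mathcal Th$ satisfies (3). If $v$ is admissible at every $x'>x$, then it is admissible at $x$, by the right-continuity of $h$ and monotone convergence. Thus, $\mathcal Th$ is right-continuous. ∎

## IV. Proposed Causal Recursive Waterfilling

### A. Algorithm CRWF

The algorithm is specified by a finite or infinite sequence of profiles with

$$h_0(0)\ge0,\qquad h_{j-1}\le\mathcal Th_j\quad(j\ge1).\tag{5}$$

The profile $h_j$ is the guarantee in force after $j$ arrivals. By Lemma 1, $0\le h_0\le h_1\le\cdots$.

As in [4], an epoch with $a_i>0$ is a step of width $w_i$ and depth $d_i=1/(a_iw_i)$. Pouring the energy $s$ onto it gives the water level $\ell_i(s)$, where

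$$\ell_i(s)=d_i+\frac{s}{w_i}=\frac1{r_i'(s)}.$$

We also put $u_i(s)=s/\ell_i(s)$.

CRWF stores a nonincreasing *level curve* $\mu(t)$, $t>0$. The area under this curve is the energy held in reserve. An arrival raises the curve, subject to the battery limit. A transmission fills the current step until its level meets the curve, and then removes the initial part of the curve.

**Algorithm 1** CRWF

1. Initialize $A=0$, $j=0$, and $\mu\equiv0$.
2. **for** $i=1,2,\ldots$ **do**
3. &emsp;Input $(w_i,a_i,E_i)$.
4. &emsp;**if** $E_i>0$ **then**
5. &emsp;&emsp;$j\leftarrow j+1$; $\ \kappa(t)=1/[h_j(A+t)-h_{j-1}(A)]$.
6. &emsp;&emsp;$\mu(t)\leftarrow\min\{\mu(t)+E_i\kappa(t),\ E_{\max}\kappa(t)\}$.
7. &emsp;**end if**
8. &emsp;Spend $s_i=\max\{s\ge0:\ \mu(t)\ge\ell_i(s)\text{ for all }0<t<u_i(s)\}$.
9. &emsp;$A\leftarrow A+r_i(s_i)$; $\ \mu(t)\leftarrow\mu(t+u_i(s_i))$.
10. **end for**

In line 5, $\kappa(t)=0$ whenever $h_j(A+t)=\infty$. If $E_{\max}=\infty$, the second term in line 6 is omitted. If $a_i=0$, then $s_i=0$ and lines 8 and 9 are skipped. Line 8 is a one-dimensional monotone search, and no offline solution is ever computed.

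### B. Optimality of CRWF

*Proposition 1:* Under (5), CRWF is feasible with energy factor $c$. If the first $k$ epochs contain $j$ arrivals and $h_j$ is defined, then $V_k\le h_j(A_k)$.

*Proof of Proposition 1:* Fix any feasible offline schedule and run it alongside CRWF. At any moment, let $X$ be its throughput and $z$ its stored energy. Let $b$ be the energy stored by CRWF. We show that $\mu$ stays finite and nonincreasing, that

$$\int_0^\infty\mu(t)\,dt\le b,\tag{6}$$

and that, for every $t>0$ with $h_j(A+t)<\infty$,

$$X\le h_j(A+t),\qquad z\le\mu(t)\,[h_j(A+t)-X].\tag{7}$$

These statements hold initially. By right-continuity, (7) implies $X\le h_j(A)$, which gives the proposition.

*Arrival (lines 5 and 6).* When $h_j(A+t)$ is finite, the denominator of $\kappa(t)$ is at least $t$, by (3). Hence, $\kappa$ is finite and nonincreasing, and so is the new curve. By (5) and Lemma 1, $\int_0^\infty\kappa\le c$. The new curve therefore has area at most $\min\{b+cE_i,cE_{\max}\}$, which proves (6).

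Now fix $t$ with $h_j(A+t)<\infty$, and put $G=h_j(A+t)-X$. Before the arrival, (7) held with $h_{j-1}\le h_j$. This gives $z\le\mu(t)G$. It also gives $X\le h_{j-1}(A)$, and hence $G>0$ and $\kappa(t)G\ge1$. Consequently,

$$\min\{z+E_i,E_{\max}\}\le\min\{\mu(t)+E_i\kappa(t),\,E_{\max}\kappa(t)\}\,G.$$

This is (7) after the arrival.

*Transmission (lines 8 and 9).* If $a_i=0$, only $z$ can change, and it cannot increase. Let $a_i>0$. The set in line 8 contains zero and is closed, since $\ell_i$ and $u_i$ are continuous. Each of its elements satisfies

$$s=u_i(s)\,\ell_i(s)\le\int_0^{u_i(s)}\mu(t)\,dt\le b.$$

Thus, the maximum exists, it is feasible, and the shift in line 9 preserves (6).

Write $u=u_i(s_i)$ and $\ell=\ell_i(s_i)$. We claim that

$$\mu(t)\le\ell\quad\text{for }t>u.\tag{8}$$

Indeed, for $s$ slightly above $s_i$, we have $u_i(s)<t$, and some $t'<u_i(s)$ has $\mu(t')<\ell_i(s)$. Hence, $\mu(t)<\ell_i(s)$, and we let $s\downarrow s_i$.

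Put $\phi=r_i(s_i)-u$. The tangent to $r_i$ at $s_i$ gives

$$r_i(\sigma)\le\phi+\sigma/\ell\quad\text{for all }\sigma\ge0.\tag{9}$$

In particular, $\phi\ge0$. The new causal throughput is $A'=A+u+\phi$.

Suppose that the offline schedule spends $\sigma\le z$ and reaches the throughput $X'$. Fix $t>0$ with $h_j(A'+t)<\infty$, and put $G=h_j(A+u+t)-X$. By (7) at $u+t$ and by (8),

$$\sigma\le z\le\mu(u+t)\,G\le\ell G.$$

Therefore, (3) and (9) give

$$h_j(A'+t)-X'\ge G-\sigma/\ell\ge0.$$

Multiplying by $\mu(u+t)$ and using (8) again, we obtain

$$\mu(u+t)\,[h_j(A'+t)-X']\ge z-\sigma.$$

This is (7) for the shifted curve. ∎

The main result states that no causal policy achieves a guarantee that CRWF does not.

*Proposition 2:* Let $m\ge1$, $c>0$, and $0<E_{\max}\le\infty$. For arbitrary gains and epoch lengths, a guarantee $g$ is achievable with $m$ arrivals if and only if

$$(\mathcal T^m\hat g)(0)\ge0.\tag{10}$$

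When (10) holds, CRWF with $h_j=\mathcal T^{m-j}\hat g$ achieves $\hat g$, and hence $g$. If $g$ is itself a profile, the same characterization holds for slotted links with an unbounded horizon.

*Proof of Proposition 2:* Under (10), the stated profiles satisfy (5) and are at most $\hat g$. Sufficiency follows from Proposition 1.

Conversely, fix a policy that achieves $g$. For a finite input, possibly empty, let $V$ and $A$ be the final offline and causal throughputs. We prove by induction on $j=0,\ldots,m$ that

$$V\le(\mathcal T^j\hat g)(A)\quad\text{for every input with at most }m-j\text{ arrivals}.\tag{11}$$

For $j=m$ and the empty input, this is (10).

*Base case.* We may assume that the input contains an arrival. Otherwise, we append one in an epoch of zero gain, which changes neither $V$ nor $A$. The quantity $S$ in (F) is then positive.

Fix $f\ge0$ and $0<\eta<1$. Append an epoch without an arrival, choosing first $w$ and then $a$ so that

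$$w\ln(1+c/\eta)=\eta,\qquad w\ln(1+a\eta S)=f.$$

By (F), the offline throughput becomes at least $(1-\eta)V+f$. The policy gains at most $w\ln(1+acS)\le f+\eta$. Thus,

$$(1-\eta)V+f\le g(A+f+\eta).$$

Letting $\eta\downarrow0$ and taking the infimum over $f$ gives $V\le\hat g(A)$.

*Induction step.* Let $h=\mathcal T^{j-1}\hat g$, and consider an input with at most $m-j$ arrivals. The induction hypothesis gives $V\le h(A)$. It remains to verify the integral condition in (4).

Fix $\eta>0$. Append epochs $n=1,2,\ldots$, of which only the first has an arrival, of size $E$. If $E_{\max}<\infty$, take $E=E_{\max}$. Otherwise, take $E$ so large that the energy already stored by the policy is at most $\eta E$. In both cases, the energies $\sigma_n$ spent by the policy in the new epochs satisfy $\sum_n\sigma_n\le(c+\eta)E$.

In the $n$th new epoch, choose $wa=n\eta/E$, with an integer $w$ so large that

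$$w\ln(1+n\eta/w)\ge(n-1)\eta.$$

Let $x_n$ be the causal throughput after this epoch, and let $x_0=A$. The offline transmitter can obtain $V$ from the original input and then spend $E$ in the $n$th new epoch. The induction hypothesis therefore gives

$$h(x_n)\ge V+(n-1)\eta\quad(n\ge0).\tag{12}$$

Since $\ln(1+y)\le y$, we have $x_n-x_{n-1}\le n\eta\,\sigma_n/E$. For $t\ge x_{n-1}$, (12) gives $h(t)-V+2\eta\ge n\eta$. It also shows that $h(t)=\infty$ for $t>\lim_n x_n$. Hence,

$$\int_A^\infty\frac{dt}{h(t)-V+2\eta}\le\sum_{n\ge1}\frac{x_n-x_{n-1}}{n\eta}\le\sum_{n\ge1}\frac{\sigma_n}{E}\le c+\eta.$$

Letting $\eta\downarrow0$ shows that $V$ is admissible at $A$. This proves (11).

Finally, if $g$ is a profile, then $\hat g=g$ and the base case needs no added epoch. In the induction step, an epoch of integer weight $w$ and gain $a$ can be replaced by $w$ slots of gain $wa$, and both estimates remain valid. This proves the slotted case. ∎

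*Remark 2:* Condition (10) does not involve $E_{\max}$. For $m=1$, it reads $\hat g(0)\ge0$ and $\int_0^\infty dx/\hat g(x)\le c$, which is the counterpart of the tests in [14] and [15].

*Remark 3:* The proof of Proposition 1 uses only that $r_i$ is concave and continuously differentiable, with $r_i(0)=0$ and $r_i'>0$. With $\ell_i=1/r_i'$, CRWF gives the same guarantees for all such rate functions.

## V. Transmission Completion Time Minimization

We now ask how large a message the offline transmitter may have finished before the causal one finishes $B$ nats. Define

$$R_0(c)=1,\qquad R_j(c)=\frac{R_{j-1}(c)}{1-e^{-cR_{j-1}(c)}},\tag{13}$$

and write $R_j=R_j(1)$.

*Proposition 3:* Let $B>0$, $m\ge1$, and $c>0$, with any battery capacity and arbitrary gains and epoch lengths. Some causal policy satisfies

$$N(B)\le N^*(RB)\tag{14}$$

on every input with at most $m$ arrivals if and only if $R\ge R_m(c)$. In that case, CRWF does so. For fixed $c$ and $m\to\infty$,

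$$cR_m(c)=\ln m+\ln\ln m+o(1).\tag{15}$$

*Proof of Proposition 3:* Suppose that $h$ is affine with slope $\rho\ge1$ on $[0,B)$ and infinite on $[B,\infty)$. For $x<B$, the integral in (4) equals

$$\frac1\rho\ln\Big(1+\frac{\rho(B-x)}{h(x)-v}\Big).$$

It follows that

$$(\mathcal Th)(x)=h(x)-\frac{\rho(B-x)}{e^{c\rho}-1}\quad(x<B),\tag{16}$$

while $\mathcal Th=\infty$ on $[B,\infty)$.

Take $g=RB$ on $[0,B)$ and $g=\infty$ elsewhere. Then $\hat g(x)=RB-(B-x)$ for $x<B$. By (16) and induction,

$$(\mathcal T^j\hat g)(x)=RB-R_j(c)\,(B-x)\quad(x<B).\tag{17}$$

Thus, (10) is equivalent to $R\ge R_m(c)$.

A policy satisfying (14) achieves $g$, so this condition is necessary. If it holds, CRWF gives $V_k\le\hat g(A_k)<RB$ whenever $A_k<B$. This is (14).

For (15), put $\zeta_j=cR_j(c)$. Then

$$\zeta_j-\zeta_{j-1}=\frac{\zeta_{j-1}}{e^{\zeta_{j-1}}-1},$$

so $\zeta_j\to\infty$ and the increments tend to zero. By the mean value theorem, $e^{\zeta_j}/\zeta_j-e^{\zeta_{j-1}}/\zeta_{j-1}\to1$. Hence, $e^{\zeta_m}/\zeta_m\sim m$, which gives (15). ∎

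*Remark 4:* The leading term does not require knowledge of $m$. Let $c=1$ and $\rho_j=\ln(j+3)+3\ln\ln(j+3)$. Define $h_j=\infty$ on $[B,\infty)$ and

$$h_j(x)=\rho_jx+B\sum_{n=1}^j\frac{\rho_n}{e^{\rho_n}-1}\quad(x<B).$$

By (16), these profiles satisfy (5), and the sum is bounded in $j$. Thus, while the message is unfinished, $V_k\le(\rho_j+O(1))B$, where $j$ is the number of arrivals so far.

## VI. Sharp Laws for Slotted Links

In this section, $w_i=1$. Except in Section VI-E, we take $c=1$, and every slot may contain an arrival.

### A. Random Fading Cycles

Three of the lower bounds use one random input, a version of the St. Petersburg game [18]. Fix $0<\varepsilon\le1/2$, $y_0>0$, and an integer $J\ge1$. Put $y_j=(1+\varepsilon)^jy_0$.

A *cycle of nominal energy $E$* passes through stages $0,1,\ldots$. Stage $j$ consists of $\lceil y_j/\varepsilon\rceil$ slots of gain $y_j/E$. After a stage $j<J$, the cycle continues with probability $1/(1+\varepsilon)$, independently of the past. After stage $J$, it ends. Let $Y$ be the value $y_j$ of its last stage, so that $\Pr(Y\ge y_j)=y_0/y_j$.

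We shall arrange that the offline transmitter can devote $E$ to each cycle from its first slot, and that a causal transmitter can spend at most $(1+\varepsilon)E$ in it. One way is to use *growing arrivals*: each cycle begins with an arrival $E$ that is $1+1/\varepsilon$ times the preceding one, and no other energy arrives. All earlier arrivals then total at most $\varepsilon E$. Finitely many such arrivals can be scaled to lie below $E_{\max}$.

*Lemma 2:* Under these two energy conditions, the following hold.

(a) Given the past, the expected throughput of any causal policy in a cycle is at most $(1+\varepsilon)y_0$.

(b) The offline transmitter can obtain $Y/(1+\varepsilon)$ from each cycle, and $\mathbb EY\ge y_0\ln(y_J/y_0)/(1+\varepsilon)$.

(c) Let $J=J_n=\lceil\ln n/\ln(1+\varepsilon)\rceil$. For fixed $\varepsilon$, the offline throughput of $n$ cycles is at least $ny_0\ln n/(1+\varepsilon)^3$ with probability $1-O(1/\ln n)$.

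*Proof of Lemma 2:* Condition on the past and on any private randomness of the policy. The energy $\sigma_j$ that it spends in stage $j$, if that stage is reached, is then fixed. Since all stages may be reached, $\sum_j\sigma_j\le(1+\varepsilon)E$. The expected throughput is at most $\sum_j(y_0/y_j)(y_j/E)\sigma_j$, which proves (a).

Spreading $E$ evenly over the $L=\lceil Y/\varepsilon\rceil$ slots of the last stage gives $L\ln(1+Y/L)\ge Y/(1+\varepsilon)$. Moreover,

$$\mathbb EY=y_0\Big(1+\frac{J\varepsilon}{1+\varepsilon}\Big),\qquad J\varepsilon\ge\ln\frac{y_J}{y_0}.$$

This proves (b).

In (c), we have $n\le y_J/y_0\le(1+\varepsilon)n$ and $\operatorname{Var}Y\le y_J\,\mathbb EY$. For a sum of $n$ independent copies of $Y$, the variance divided by the squared mean is therefore at most $(1+\varepsilon)^2/\ln n$. Chebyshev's inequality and (b) complete the proof. ∎

### B. Throughput at Every Deadline

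*Proposition 4:* Fix $\delta>0$ and $E_{\max}\in(0,\infty]$. Let $\rho^*(K)$ be the infimum of the numbers $\rho$ for which some causal policy, knowing $K$, satisfies

$$V_k\le\rho A_k+\delta,\qquad k=1,\ldots,K,\tag{18}$$

on every slotted input. Then $\rho^*(K)=(2+o(1))\ln K$. The lower bound holds even if (18) is required only for $k=K$.

*Proof of Proposition 4:* Choose $\rho\ge1$ with

$$\rho\ge\ln\big(1+\rho K(K+1)/\delta\big).\tag{19}$$

This is possible with $\rho=2\ln K+\ln\ln K+O(1)$. Run CRWF with $h_j(x)=\rho x+j\delta/K$, but truncate line 5 to

$$\kappa(t)=\frac1{\rho t+\delta/K}\quad(t\le K+1),\qquad\kappa(t)=0\quad(t>K+1).$$

By (19), $\int\kappa\le1$, so (6) holds as before. In the proof of (7), an arrival preserves the statement at each $t\le K+1$ separately. A transmission derives the statement at $t$ from the statement at $t+u$, and $u<w_i=1$. Hence, after slot $k$, (7) holds for $0<t\le K+1-k$. Letting $t\downarrow0$ gives (18).

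For the lower bound, fix $\varepsilon$ and use growing arrivals. Take $y_0=1/K$, and let $J$ be the largest index with $y_J\le\varepsilon^2K/8$. Then $\ln(y_J/y_0)=2\ln K-O(1)$. For large $K$, a cycle has at most $2y_J/\varepsilon^2+J+1\le K/2$ slots. Its mean length is at most

$$\sum_{j=0}^J\frac{y_0}{y_j}\Big(1+\frac{y_j}\varepsilon\Big)\le\frac{1+\varepsilon}{\varepsilon}+\frac{J+1}{\varepsilon K}\le\frac2\varepsilon.$$

Start a new cycle whenever the preceding one ends and fewer than $K/2$ slots have been used. Give the remaining slots zero gain. The number $\nu$ of cycles is a bounded stopping time. Wald's identity and Lemma 2 give $y_0\mathbb E\nu\ge\varepsilon/4$ and

$$\mathbb EV_K\ge\frac{\ln(y_J/y_0)}{(1+\varepsilon)^2}\,y_0\mathbb E\nu,\qquad\mathbb EA_K\le(1+\varepsilon)\,y_0\mathbb E\nu.$$

Taking expectations in (18) at $k=K$ yields

$$(1+\varepsilon)\rho\ge\frac{2\ln K-O(1)}{(1+\varepsilon)^2}-\frac{4\delta}\varepsilon.$$

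Let $K\to\infty$ and then $\varepsilon\downarrow0$. ∎

The linear ratio in [6] thus depends on the absence of an additive constant. Any fixed $\delta>0$ reduces it to a logarithm, without any bound on the gains or the arrivals.

### C. Delay Under Stationary Inputs

*Proposition 5:* Fix $B>0$, $\gamma>0$, and $E_{\max}\in(0,\infty]$, and let $D\to\infty$.

(a) If $\gamma>1$, then CRWF, with parameters depending only on $B$, $D$, $\gamma$, and $E_{\max}$, satisfies

$$\Pr\{N(B)>\gamma D\ln D\}\le\Big(\frac\gamma{\gamma-1}+o(1)\Big)\Pr\{N^*(B)>D\}$$

uniformly over all stationary processes $(a_i,E_i)$.

(b) If $\gamma<1$, there are stationary processes, one for each $D$, such that $\Pr\{N^*(B)>D\}\to0$ and

$$\Pr\{N(B)>\gamma D\ln D\}\ge1-\gamma-o(1)$$

for every causal policy. Each process is driven by a finite-state Markov chain, which the policy may know and observe.

*Proof of Proposition 5:* For (a), let $n=\lfloor\gamma\ln D\rfloor$ and $m=nD$. Use the policy of Proposition 3 during the first $nD$ slots, and divide these slots into $n$ windows of length $D$. Call a window bad if the offline transmitter cannot deliver $B$ in it from an empty battery. By stationarity, each window is bad with probability $p=\Pr\{N^*(B)>D\}$.

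If $N(B)>nD$, then $V_{nD}<R_mB$, so more than $n-R_m$ windows are bad. By (15), $R_m\sim\ln D$. For large $D$, Markov's inequality therefore bounds the probability of this event by $np/(n-R_m)$, which proves (a).

For (b), fix $\varepsilon$, and let $n$ be the largest integer with $(n+1)(J_n+1)\le D$. Then $n(J_n+1)\sim D$ and $\ln n\sim\ln D$. Take

$$J=J_n,\qquad y_0=\frac{(1+\varepsilon)^3B}{n\ln n}.$$

Since $y_J\to0$, each stage is a single slot for large $D$. Pad every cycle to $J+1$ slots with zero gains. Use growing arrivals, returning to the smallest arrival after every $D^2$ cycles.

The cycle counter, the position in the cycle, and the indicator of padding form a finite Markov chain. Start it in its stationary distribution. With probability $1-o(1)$, the initial counter is such that no return occurs in the first $D\ln D$ slots. We condition on this event.

The first $D$ slots contain $n$ full cycles, so Lemma 2(c) gives $\Pr\{N^*(B)>D\}\to0$. An initial partial cycle has no energy. At most $\gamma D\ln D/(J+1)+1$ cycles begin in the first $\gamma D\ln D$ slots. By Lemma 2(a), the expected causal throughput in those slots is at most $((1+\varepsilon)^4\gamma+o(1))B$. Apply Markov's inequality, and let $\varepsilon$ tend to zero sufficiently slowly with $D$. ∎

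Part (b) applies in particular to the optimal closed-loop policy obtained by dynamic programming.

### D. Steady Harvesting With an Unlimited Battery

*Proposition 6:* Let $E_{\max}=\infty$, and fix $B>0$ and $\theta\ge1$. Consider slotted inputs with arbitrary gains and $1\le E_i\le\theta$. The infimum of the numbers $R$ for which some causal policy satisfies (14) whenever $N^*(RB)\le K$ is $(1+o(1))\ln\ln K$.

*Proof of Proposition 6:* Fix $q>1$. Define a virtual input with the same gains, whose cumulative harvest $\tilde S_i$ is the least integer power of $q$ that is at least $S_i$. This input is known causally, and $S_i\le\tilde S_i\le qS_i$. In $K$ slots, it has at most $m=1+\lceil\log_q(\theta K)\rceil$ arrivals.

Run the policy of Proposition 3 on the virtual input with $c=1/q$. Its cumulative spending is at most $\tilde S_i/q\le S_i$, so it is feasible for the real input. The virtual offline throughput is at least the real one. Thus, $R=R_m(1/q)=(q+o(1))\ln\ln K$ suffices, and we let $q\downarrow1$.

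For the lower bound, take $E_i=1$. Fix $\varepsilon$ and an integer $Q\ge1+3/\varepsilon$, and put

$$n=\Big\lfloor\frac{\ln K}{3\ln Q}\Big\rfloor,\qquad t_l=\lceil\sqrt K\,\rceil\,Q^l,\qquad J=J_n,\qquad y_0=\frac B{(1+\varepsilon)^2n}.$$

For $l=1,\ldots,n$, start a cycle of nominal energy $E=t_l-t_{l-1}$ in slot $t_l$. All other gains are zero.

Since $y_J\le B$, each cycle has $O(\ln n)$ slots. For large $K$, the cycles are disjoint and end before slot $K$. The offline transmitter can devote the harvest of slots $t_{l-1}+1,\ldots,t_l$ to cycle $l$. The total harvest by the end of that cycle is at most $t_l+O(\ln n)\le(1+\varepsilon)E$. Thus, Lemma 2 applies.

Part (a) of the lemma gives $\mathbb EA_K\le B/(1+\varepsilon)$, so $A_K<B$ with probability at least $\varepsilon/(1+\varepsilon)$. Part (c) gives $V_K\ge B\ln n/(1+\varepsilon)^5$ with probability tending to one. Some input has both properties. Hence, $R>\ln n/(1+\varepsilon)^5$. Since $\ln n\sim\ln\ln K$ and $\varepsilon$ is arbitrary, the result follows. ∎

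### E. Energy Needed to Meet the Offline Completion Time

*Proposition 7:* For any battery capacity, let $c^*(m,B)$ be the infimum of the energy factors with which some causal policy has $N(B)\le N^*(B)$ on every slotted input with at most $m$ arrivals. As $B\to\infty$, uniformly for $1\le m\le e^B$,

$$c^*(m,B)=(1+o(1))\ln(mB).$$

*Proof of Proposition 7:* Put $\delta=1/\ln(mB)$ and $c_1=\ln(mB/\delta)$. By (13),

$$R_m(c_1)\le(1-e^{-c_1})^{-m}\le\frac1{1-me^{-c_1}}=\frac B{B-\delta}.$$

With the factor $c_1$, CRWF therefore delivers $B-\delta$ by slot $N^*(B)$. Simulate this policy, and multiply all its energies by

$$\beta=\frac{e^B-1}{e^{B-\delta}-1}=1+O(\delta).$$

Since $\beta\ge1$, expanding the products gives

$$\prod_i(1+\beta a_is_i)-1\ge\beta\Big[\prod_i(1+a_is_i)-1\Big].$$

The scaled policy thus delivers $B$ in time. Its energy factor is $\beta c_1=\ln(mB)+\ln\ln(mB)+O(1)$.

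Conversely, consider a policy that always meets $N^*(B)$ with the factor $c$. We may assume that $c\le2\ln(mB)$. Then $\Delta=1+\ln(1+cB)=O(\ln B)$.

Suppose that $0<V_k<B$. By (F) with $\eta=1/B$, the offline transmitter can deliver at least $V_k-1$ and retain $S_k/B$. Append a slot without an arrival, whose gain satisfies

$$\ln(1+aS_k/B)=B-V_k+1.$$

Then $V_{k+1}\ge B$, so the policy must have $A_{k+1}\ge B$. In the new slot it gains at most $\ln(1+acS_k)\le B-V_k+\Delta$. Hence, $V_k\le A_k+\Delta$.

Since $A_k<B$ implies $V_k<B$, the policy achieves the profile that equals $x+\Delta$ for $x<B-\Delta$ and is infinite elsewhere. Apply the slotted case of Proposition 2, together with (17) for the message size $B-\Delta$. This gives $R_m(c)\le R$, where $R=B/(B-\Delta)$.

Each of the first $m$ increments in (13) is then at least $e^{-cR}$. Thus, $me^{-cR}\le R-1$, that is,

$$c\ge\Big(1-\frac\Delta B\Big)\ln\frac{m(B-\Delta)}\Delta=(1-o(1))\ln(mB).$$

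This matches the upper bound. ∎

## VII. Numerical Examples

*Example 1:* For $c=1$, the exact factors in Proposition 3 begin as follows.

| $m$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $R_m$ | 1.582 | 1.991 | 2.306 | 2.561 | 2.776 |

With two arrivals, CRWF always finishes a message no later than the offline optimum finishes one of twice the size.

*Example 2:* Take the channel of [4, Example 2], with $w_i=E_i=1$, gains $(1,2,3)$, and an unlimited battery. The offline values are $V_1=0.693$, $V_2=1.812$, and $V_3=3.223$. Let $B=1$, $m=3$, and $c=1$. Proposition 3 promises completion by epoch 3.

In epoch 1, the curve is $\mu(t)=1/(0.315+1.991t)$ for $t<1$. Line 8 gives $u=0.229$, the level $1.297$, and $s_1=0.297$. Hence, $A_1=0.260$.

After the shift and the second arrival, the curve for $t<0.739$ is

$$\mu(t)=\frac1{0.771+1.991t}+\frac1{0.303+1.582t}.$$

Line 8 gives $u=0.612$, the level $1.289$, and $s_2=0.789$. Then $A_2=1.207$, so CRWF finishes in epoch 2, which is also the offline completion time.

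*Example 3:* For $K=10^4$ and $\delta=1$, condition (19) holds with $\rho=21.5$. On every input, the policy of Proposition 4 has $V_k\le21.5A_k+1$ for all $k\le K$. Without the additive nat, the optimal ratio is $10^4$ [6].

## VIII. Conclusion

We have determined which guarantees relative to the offline waterfilling optima a causal transmitter can achieve under arbitrary fading and a bounded number of arrivals. The answer is one recursion, with one step per arrival, and it does not depend on the battery capacity. CRWF attains every such guarantee. The same method gives the exact factor for the completion time problem and sharp throughput, delay, and energy laws for slotted links.

The lower bounds use gains whose dynamic range is not bounded in advance. The optimal constants for gains in a fixed range, or for independent fading, are not determined here.
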